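# WORST-CASE NOISE HISTORIES OF SIRT ALGORITHMS WITH PRECOMPUTED RELAXATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation parameters of a Simultaneous Iterative Reconstruction Technique (SIRT) can be used to steer its noise error. We determine how far this is possible, up to constant factors and in exact arithmetic, for positive parameters that do not depend on the data. A nondecreasing unbounded sequence $a_k\ge1$ is the worst-case noise amplification history of such a method with bounded filter factors if and only if $a_{k+m}\lesssim\sqrt m\,a_k+m^{1+\gamma}$. Here $\gamma=0$ if only the largest singular value is known. The case $\gamma>0$ concerns a known operator whose distinct singular values decay regularly like $i^{-\gamma}$, such as the planar Radon transform. Every attainable history can be combined with an iteration error of optimal order, at all iterations and for all Hölder source conditions. For $\gamma=0$, allowing negative parameters changes the sharp growth factor from $m^{1/2}$ to $m^{3/4}$.

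**Key words.** SIRT methods, semi-convergence, relaxation parameters, noise error, Markov–Bernstein inequalities

**AMS subject classifications.** 65F10, 65J20, 65R32, 41A17

## 1. Introduction

The error of an iterative method for an ill-posed problem consists of an iteration error, which decays, and a noise error, which grows. Their competition produces semi-convergence [4, 9]. Elfving, Nikazad, and Hansen [3] proposed to control the noise error of SIRT through its relaxation parameters. Their strategies, called $\Psi_1$ and $\Psi_2$, are computed in advance and give the error history a long, flat minimum.

This raises a design question. Suppose that we prescribe the noise amplification $a_k$ to be tolerated at each iteration, with flat stretches and rapid transitions wherever we like. Can the parameters respect this budget and also deliver, at each iteration, the accuracy that it permits? We give a necessary and sufficient condition.

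We begin with the notation. The data are $b=A\bar x+\delta b$, the weight $M$ is symmetric positive definite, and the problem is scaled so that $\|M^{1/2}A\|\le1$.

ALGORITHM SIRT. Starting from $x^0=0$, compute
$$x^{k+1}=x^k+\lambda_kA^TM(b-Ax^k),\qquad k\ge0 .$$

The parameters may depend on a set $S$ containing the nonzero singular values of $M^{1/2}A$, but not on $b$. We consider two kinds of sets.

* **The case $\gamma=0$.** Here $S=(0,1]$, which is the information used in [3]. We put $\sigma_i=1$ for all $i\geq1$, and $\kappa=1$.
* **The case $\gamma>0$.** Here $S=\{1=\sigma_1>\sigma_2>\cdots\}$, where for some $\kappa\ge1$
$$\kappa^{-1}i^{-\gamma}\le\sigma_i\le\kappa i^{-\gamma},\qquad \sigma_i-\sigma_{i+1}\le\kappa i^{-\gamma-1}.\tag{1.1}$$

The second case covers parameters tailored to one compact operator, with arbitrary multiplicities. The normalized Radon transform on the unit disc, with the usual weight on the data, has $\sigma_i=i^{-1/2}$ [9, Section IV.3].

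Define
$$r_k(\sigma)=\prod_{j<k}(1-\lambda_j\sigma^2),\qquad N_k=\sup_{\sigma\in S}\frac{|1-r_k(\sigma)|}{\sigma},\qquad E_k(\nu)=\sup_{\sigma\in S}\sigma^\nu|r_k(\sigma)| .$$
The filter factors are the values of $1-r_k$. Let $\bar x^k$ be the iterate for exact data, and suppose that $\bar x=(A^TMA)^{\nu/2}v$ with $\nu>0$. The singular value decomposition gives
$$\|x^k-\bar x^k\|\le N_k\|M^{1/2}\delta b\|,\qquad \|\bar x^k-\bar x\|\le E_k(\nu)\|v\|,$$
and both constants are best possible for the class described by $S$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the iteration indices.

THEOREM 1.1. *Let $S$ be as above, and let $1\le a_0\le a_1\le\cdots$ be unbounded. The following are equivalent.*

(a) *There is $K\ge1$ such that*
$$a_{k+m}\le K\big(\sqrt m\,a_k+m^{1+\gamma}\big)\qquad\text{for all }k\ge0,\ m\ge1.\tag{1.2}$$

(b) *There are $\lambda_k\ge0$ such that the $r_k$ are uniformly bounded on $S$ and $1+N_k\asymp a_k$.*

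(c) *There are $\lambda_k\ge0$ and $\nu>0$ such that $N_k\lesssim a_k$ and $E_k(\nu)\lesssim a_k^{-\nu}$.*

(d) *There are $\lambda_k>0$ such that $|r_k|\le1$ on $S$, $1+N_k\asymp a_k$, and $E_k(\nu)\asymp a_k^{-\nu}$ for every $\nu>0$.*

The term $m^{1+\gamma}$ is the overall speed limit. The term $\sqrt m\,a_k$ measures how much earlier steps can prepare for later ones. Parameters in the classical interval $(0,2)$ only permit $N_{k+m}\lesssim N_k+\sqrt m$, by Proposition 2.1 below. Larger parameters can *multiply* the level by $\sqrt m$, and no amount of preparation gives a larger exponent.

Upper bounds for the noise error with variable parameters, also for projected and block methods, appear in [2, 8]. Acceleration itself is classical, by Chebyshev steps [13] or semi-iterative methods [7]; see [12] for predefined steps under power-law spectral conditions. Those works concern particular methods or fastest rates. Asking for all possible histories is in the spirit of the work on GMRES in [6].

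The closest precedent that we know for the necessity of (1.2) is Borwein's inequality [1]. It states that $\|p'\|\le Cn(m+1)\|p\|$ on $[-1,1]$ if $p$ has degree $n$ and $n-m$ real zeros outside that interval. For $\gamma=0$, bounded $r_{k+m}$, and $\lambda_0,\dots,\lambda_{k-1}<1$, it leads to $N_{k+m}\lesssim\sqrt{mk}+m$. We replace $\sqrt k$ by $N_k$, remove the restriction on the size of the earlier parameters, and allow discrete spectra. Tsai et al. [11, Lemmas 2.2 and 2.3] bound the number of large steps in terms of the total iteration count, and deduce a bound on the sum of the steps. The exponents $1/2$ and $3/4$ are those of Freud's inequalities [5] for the weights $e^{-x^2}$ and $e^{-x^4}$. We know of no precedent for the sufficiency of (1.2), which is our main result.

Section 2 proves the growth restriction and a lower bound on the distance between good stopping indices. Section 3 constructs parameters for every budget satisfying (1.2). Section 4 treats parameters of both signs.

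## 2. Analysis of the noise error

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and $\kappa$. We use two properties of $S$.

* (S1) For $0<R\le1$, the set $S$ meets $[cR,R]$.
* (S2) For each $\theta>0$ there is $c_\theta\in(0,1]$ with the following property. If $m\ge1$ and $0<R\le c_\theta m^{-\gamma}$, then each point of $[0,R]$ is within $\theta R/m$ of a point of $S\cap[0,R]$.

For $\gamma=0$ both are trivial, with $c_\theta=1$. For $\gamma>0$, (1.1) gives $\sigma_{i+1}\ge c\sigma_i$, which proves (S1). It also gives $\sigma_i-\sigma_{i+1}\le CR^{1+1/\gamma}$ whenever $\sigma_{i+1}\le R$, which proves (S2).

### 2.1. The sum of the parameters

Put $T_k=\sum_{j<k}\lambda_j$. The following estimates are of a standard type.

PROPOSITION 2.1. *Let all $\lambda_j\ge0$.*

(a) $\sqrt{T_k}\le1+CN_k$.

(b) *If $|r_k|\le H$ on $S$, then $N_k\le(1+H)\sqrt{T_k}$.*

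(c) *For each $\nu>0$ there is $c_\nu>0$ such that $E_k(\nu)\ge c_\nu(1+N_k)^{-\nu}$.*

*Proof.* If $T_k\sigma^2\le1$, then $1-T_k\sigma^2\le r_k(\sigma)\le e^{-T_k\sigma^2}$. For (a) we may assume $T_k>1$, and we apply the upper estimate at a point given by (S1) with $R=T_k^{-1/2}$. For (b), use the lower estimate when $T_k\sigma^2\le1$, and use $|1-r_k|\le1+H$ otherwise. For (c), take $R=1/(2+2N_k)$ in (S1). At the resulting point $r_k(\sigma)\ge1-N_k\sigma\ge1/2$. ∎

REMARK 2.2. For $k\ge2$, the strategies $\Psi_1$ and $\Psi_2$ use $\lambda_k=2(1-\zeta_k)$ and $\lambda_k=2(1-\zeta_k)/(1-\zeta_k^k)^2$, respectively. By [3], these parameters lie in $(0,2)$, and $\zeta_k\in(0,1)$ satisfies
$$1-\zeta_k>\frac1{2k+1},\qquad \zeta_k^{-(k-1)}=1+(2k-1)(1-\zeta_k).$$
For $y=(k-1)(1-\zeta_k)$ we get $e^y\le1+3y$, so $y\le2$. Also $\zeta_k^k\le e^{-2/5}$. Thus both strategies have $\lambda_k\asymp1/k$ and $1+N_k\asymp\sqrt{\log k}$. This gives the order of the rigorous bound asked for in [3, Section 3.2]. In particular, the heuristic bounds (3.5) and (3.7) there cannot hold uniformly in the matrix.

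### 2.2. Growth over $m$ iterations

We need a local Bernstein inequality for polynomials bounded on a net. For the passage from discrete to continuous bounds, compare [10].

LEMMA 2.3. *There are absolute constants $\theta,C>0$ with the following property. Let $m\ge1$ be an integer, let $H\ge1$, and let $r=qw$ be an even polynomial with $r(0)=1$. Suppose that the polynomials $q$ and $w$ satisfy*
$$\deg q\le10m,\qquad e^{-5m}\le|w(z)|\le e^{5m}\quad(z\in\mathbb C,\ |z|\le1).$$
*If each point of $[0,1]$ is within $\theta/m$ of a point $x\in[0,1]$ with $|r(x)|\le H$, then*
$$|1-r(z)|\le CHm|z|\qquad\text{for }|z|\le1/(8m).$$

*Proof.* Let $d=10m$ and $\theta\le1/40$. For $0\le i\le d$ choose $x_i\in[0,1]$ with $|x_i-i/d|\le1/(4d)$ and $|r(x_i)|\le H$. Then $|x_i-x_j|\ge|i-j|/(2d)$. For $|z|\le1$, Lagrange interpolation gives
$$|q(z)|\le He^{5m}\sum_{i=0}^d\frac{(4d)^d}{i!\,(d-i)!}\le He^{5m}(8e)^d .$$
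Hence $|r(z)|\le He^{41m}$ on the unit disc.

Put $f(z)=r(z)(1-z^2)^{150m}$. Then $|f|\le H$ on $[1/2,1]$, and $|f|\le He^{145m}$ on the disc. Let $F=\max\{H,\max_{[-1,1]}|f|\}$. The two-constants theorem in each half disc gives
$$|f(z)|\le Fe^{145m\,\omega(z)},\qquad \omega(z)=\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big| .$$
For $|z|\le3/4$ we have $\omega(z)\le C|\operatorname{Im}z|$. Therefore $|f|\le C_0F$ within distance $1/(8m)$ of $[-5/8,5/8]$, with $C_0$ absolute. Cauchy's estimate gives $|f'|\le8C_0mF$ on that interval.

Comparing each point of $[0,1/2]$ with a nearby point where $|r|\le H$, we obtain $F\le H+8C_0\theta F$. If also $\theta\le1/(16C_0)$, then $F\le2H$. Consequently $|r(z)|\le CH$ for $|z|\le1/(8m)$. The Schwarz lemma applied to $1-r$ finishes the proof. ∎

THEOREM 2.4. *Let all $\lambda_j\ge0$, and let $k\ge0$, $m\ge1$, $H\ge1$. If $|r_{k+m}|\le H$ on $S$, then*
$$N_{k+m}\le CH\big(\sqrt m\,N_k+m^{1+\gamma}\big).$$

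*Proof.* Take $\theta$ from Lemma 2.3 and put
$$R=\min\{\sqrt{m/T_k},\ c_\theta m^{-\gamma}\},\qquad \mu_j=\lambda_jR^2,$$
where the first term is omitted if $T_k=0$. Then $\sum_{j<k}\mu_j\le m$.

Write $r_{k+m}(Rz)=q(z)w(z)$, where $w$ is the product of the factors $1-\mu_jz^2$ with $j<k$ and $\mu_j\le1/2$. At most $3m$ factors remain in $q$, and $\big|\log|w|\big|\le2m$ on the unit disc. By (S2), Lemma 2.3 applies. It gives
$$|1-r_{k+m}(\sigma)|/\sigma\le CHm/R\qquad\text{for }0<\sigma\le R/(8m).$$
For larger $\sigma\in S$ the same bound follows from $|r_{k+m}|\le H$. Finally, $m/R\le\sqrt{mT_k}+Cm^{1+\gamma}$, and we use Proposition 2.1(a). ∎

We shall combine this with a simple observation. For $a,D\ge1$,
$$N_k\le Da,\quad E_k(\nu)\le Da^{-\nu}\quad\Longrightarrow\quad \sup_S|r_k|\le1+D,\quad 1+N_k\ge (c_\nu/D)^{1/\nu}a.\tag{2.1}$$
The first conclusion follows by treating $a\sigma\le1$ and $a\sigma>1$ separately. The second is Proposition 2.1(c). In Theorem 1.1, (2.1) proves (c)$\Rightarrow$(b), and Theorem 2.4 proves (b)$\Rightarrow$(a).

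There is also a direct consequence for semi-convergence. Fix $\nu>0$. Let $e_k(\delta)$ be the worst value of $\|x^k-\bar x\|$ over the class described by $S$, with $\|v\|\le1$ and $\|M^{1/2}\delta b\|\le\delta$. The optimal order of this error is $\delta^{\nu/(\nu+1)}$ [4].

COROLLARY 2.5. *Let all $\lambda_j\ge0$, let $m\ge1$, and let $0<\delta'<\delta\le1$. If $e_k(\delta)\le D\delta^{\nu/(\nu+1)}$ and $e_{k+m}(\delta')\le D(\delta')^{\nu/(\nu+1)}$ with $D\geq1$, then*
$$m\ge c\min\Big\{(\delta/\delta')^{2/(\nu+1)},\ (\delta')^{-1/((1+\gamma)(\nu+1))}\Big\},$$
*where $c$ also depends on $D$ and $\nu$.*

*Proof.* We have $e_k(\delta)\ge\max\{E_k(\nu),\delta N_k\}$. Put $a=\delta^{-1/(\nu+1)}$ and $a'=(\delta')^{-1/(\nu+1)}$. Then $N_k\le Da$, and (2.1) applies at index $k+m$ with $a'$. Theorem 2.4 gives $a'\lesssim\sqrt m\,a+m^{1+\gamma}$. ∎

## 3. Construction of relaxation parameters

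We now assume (1.2). A step with parameter $\lambda>0$ gives the residual polynomial a zero at $\lambda^{-1/2}$, which we call its *node*. To reach a given resolution we place nodes on a uniform grid, working towards the origin. The outer nodes cost little noise, so they can be placed well ahead of time. They then provide the damping needed by coarser grids that have earlier deadlines.

Throughout this section $L=16$.

### 3.1. A product estimate

LEMMA 3.1. *Let $0\le J<n$ be integers and let $x\ge J+1$. Let $I$ be the union of $\{J+1,\dots,n\}$ and any set of positive multiples of $L$ not exceeding $x$. Then*
$$e^{-6x^2/(n+1)}\prod_{j\in I}\Big|1-\frac{x^2}{j^2}\Big|\le\frac1x .\tag{3.1}$$

*Proof.* We use the bound $\prod_{1\le j\le y}(y/j)^2\le e^{2y}$. If $2x\ge n+1$, it shows that the left side of (3.1) is at most $e^{-3x}e^{2x}\le1/x$.

Let $2x<n+1$, so that $I\subset\{1,\dots,n\}$. We have $1-u\ge e^{-2u}$ for $0\le u\le1/4$, and $\sum_{j>n}j^{-2}\le2/(n+1)$. Hence
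$$e^{-6x^2/(n+1)}\le\prod_{j>n}(1-x^2/j^2).$$
By Euler's sine product, the left side of (3.1) is at most
$$\frac{|\sin\pi x|}{\pi x\,P(x)},\qquad P(x)=\prod_{1\le j\le J,\ j\notin I}\Big(\frac{x^2}{j^2}-1\Big).$$
If $J=0$, then $P=1$. If $J\ge1$, then
$$\prod_{j=1}^J\Big(\frac{(J+1)^2}{j^2}-1\Big)=\binom{2J+1}{J}\ge3^J .$$
The indices $j\le J$ in $I$ are multiples of $L$, so their factors contribute at most $e^{2(J+1)/L}$ to this product. Thus $P(x)\ge P(J+1)\ge3^Je^{-J/4}\ge1$. ∎

### 3.2. Basic strategy

For a small $\varepsilon>0$ and $\ell\ge1$, define
$$k_\ell=\min\{k:\varepsilon a_k\ge L^\ell\},\qquad m_\ell=L^{\ell/(1+\gamma)},\qquad \Theta_\ell=L^{2\ell}/m_\ell=m_\ell^{1+2\gamma}.$$
We regard $k_\ell$ as the deadline for reaching resolution $L^\ell$.

Fix an integer $\Lambda\ge1$. Begin with a schedule indexed by all integer times, with every entry zero. For $\ell=\Lambda,\Lambda-1,\dots,1$, insert *block $\ell$* as follows.

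1. Let $G_\ell'$ be the sum of the entries currently at times less than $k_\ell$. Let $p_\ell\ge0$ be the least integer for which
$$G_\ell:=G'_\ell+\sum_{i=1}^{p_\ell}\sigma_i^{-2}\ge\Theta_\ell,$$
and put $n_\ell=\lfloor12L^{2\ell}/G_\ell\rfloor$.
2. The block consists of the *spectral steps* $\sigma_1^{-2},\dots,\sigma_{p_\ell}^{-2}$, followed by the *grid steps* $(L^\ell/j)^2$ for $j=n_\ell,n_\ell-1,\dots,1$. Either list may be empty.
3. Move all entries at times less than $k_\ell$ to the left by $p_\ell+n_\ell$, and put the block in the gap.

When all blocks are in place, replace by zero each grid step whose node occurs at an earlier grid step. Spectral steps are kept, even if repeated. We continue to speak of a cancelled step and its node as part of its block.

The *cushion* $\mathcal C_\ell$ consists of the steps of higher blocks moved when block $\ell$ is inserted, together with the spectral steps of block $\ell$. Before cancellation its sum is $G_\ell$.

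LEMMA 3.2. *The construction has the following properties.*

(a) *Blocks $1,\dots,\ell$ have total length at most $C_1m_\ell$, where $C_1\ge1$ depends only on $\gamma$ and $\kappa$. If $p_\ell>0$, then $G_\ell\le C\Theta_\ell$. The sum of block $\ell$ is at most $CL^{2\ell}$.*

(b) *The grid nodes in $\mathcal C_\ell$ are distinct, and they exceed every grid node of block $\ell$.*

(c) *The final time $t$ of any step of block $\ell$ satisfies $1\le k_\ell-t\le C_1m_\ell$. For its grid step with index $j$, we also have $k_\ell-t\le2j$.*

*Proof.* We have $n_\ell\le12m_\ell$. Since $\sum_{i\le p}\sigma_i^{-2}\ge cp^{1+2\gamma}$, we also have $p_\ell\le Cm_\ell$. If $p_\ell>0$, minimality gives $G_\ell\le\Theta_\ell+\sigma_{p_\ell}^{-2}\le C\Theta_\ell$. The grid steps sum to at most $2L^{2\ell}$. As $m_\ell$ grows geometrically, (a) follows.

Insertions preserve the order of existing entries. Moreover, an entry that is not moved by one insertion is never moved again, because the remaining deadlines are no larger.

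Suppose that grid step $j$ of block $\ell$ belongs to $\mathcal C_{\ell'}$, where $\ell'<\ell$. Then so do $\mathcal C_\ell$ and the grid steps $j+1,\dots,n_\ell$ of block $\ell$. Since $G_\ell>12L^{2\ell}/(n_\ell+1)$,
$$G'_{\ell'}\ge G_\ell+L^{2\ell}\sum_{i=j}^{n_\ell}i^{-2}\ge G_\ell+L^{2\ell}\Big(\frac1j-\frac1{n_\ell+1}\Big)\ge\frac{L^{2\ell}}{j}.$$
Also $G'_{\ell'}\ge\Theta_\ell\ge\Theta_{\ell'}$. Therefore
$$p_{\ell'}=0,\qquad n_{\ell'}\le12jL^{-2(\ell-\ell')}.\tag{3.2}$$
In particular $n_{\ell'}L^{-\ell'}<jL^{-\ell}$, which is the second assertion of (b).

Now suppose that one cushion contains grid steps from two different blocks. The step of the higher block was moved after the lower block had been inserted. It must therefore have been moved by that insertion too, so it lies in the cushion of the lower block. Its node is thus the larger one. Grid nodes within one block are distinct, so (b) follows.

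The first assertion of (c) follows from (a). Grid step $j$ of block $\ell$ starts at time $k_\ell-j$. By (3.2), later insertions move it by at most $12j\sum_{d\ge1}L^{-2d}\le j$ in total. ∎

PROPOSITION 3.3. *Let $a_k$ be as in Theorem 1.1 and satisfy (1.2). For every $\eta>0$ there are parameters $\lambda_k\ge0$ and a constant $D$ such that*
$$T_k\le\eta a_k^2,\qquad |r_k(\sigma)|\le\min\Big\{1,\frac{D}{a_k\sigma}\Big\}\qquad(k\ge0,\ \sigma\in S).\tag{3.3}$$

*Proof.* Use the construction with $\varepsilon\le(2Ka_0C_1^{1+\gamma})^{-1}$. Then every $k_\ell\ge1$.

*The blocks fit.* Suppose that $t\ge0$ and $1\le k_\ell-t\le C_1m_\ell$. By (1.2),
$$L^\ell\le\varepsilon a_{k_\ell}\le\varepsilon K\sqrt{k_\ell-t}\;a_t+L^\ell/2,$$
and hence
$$\frac{L^{2\ell}}{k_\ell-t}\le(2\varepsilon Ka_t)^2.\tag{3.4}$$
If $k_\ell\le C_1m_\ell$, the choice $t=0$ would give $L^{2\ell}\le m_\ell$, which is false. Thus $k_\ell>C_1m_\ell$. By Lemma 3.2(c), all steps lie at nonnegative times, and (3.4) holds at the time of each step of block $\ell$.

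*The sum of the parameters.* It suffices to bound $T_k$ before cancellation. If no block has a step before time $k$, then $T_k=0$. Otherwise let $t<k$ be the time of the last such step, and let $\ell$ be its block.

If a lower block $\ell'$ has a step before $t$, its insertion did not move the step at $t$. Hence $k_{\ell'}\le t$ and $L^{\ell'}\le\varepsilon a_t$. By Lemma 3.2(a), the lower blocks contribute at most $C(\varepsilon a_t)^2$ in total.

All steps of higher blocks before $t$ lie in $\mathcal C_\ell$. If the step at $t$ is spectral, the blocks $\ge\ell$ therefore contribute at most $G_\ell\le CL^{2\ell}/m_\ell$. If it is grid step $j$, they contribute at most
$$G_\ell+L^{2\ell}\sum_{i\ge j}i^{-2}\le\frac{12L^{2\ell}}{n_\ell}+\frac{2L^{2\ell}}j\le\frac{14L^{2\ell}}j .$$
By Lemma 3.2(c), both bounds are at most $CL^{2\ell}/(k_\ell-t)$. Now (3.4) gives $T_k\le C(\varepsilon Ka_k)^2$. We fix $\varepsilon$, independently of $\Lambda$, so small that this is at most $\eta a_k^2$.

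*The residual polynomial.* From now on $r_k$ and $T_k$ refer to the schedule after cancellation. Thus $r_k$ has one factor for each spectral step before time $k$, and one for each distinct grid node before time $k$.

Let $k<k_\Lambda$. Let $u$ be the largest index with $k_u\le k$, or $u=0$ if there is none. Then $\varepsilon a_k<L^{u+1}$. If $u\ge1$, we have
$$T_k\ge L^{2u}.\tag{3.5}$$
Indeed, if $n_u\ge1$, the node $L^{-u}$ has been used. If $n_u=0$, then $G_u>12L^{2u}$, and $T_k\ge G_u$ because the grid nodes in $\mathcal C_u$ are distinct.

We claim that, for $\sigma\in S$,
$$|r_k(\sigma)|\le\min\{1,(L^u\sigma)^{-1}\}.\tag{3.6}$$
If a spectral node used before time $k$ is at most $\sigma$, then the same block has already used the node $\sigma$, and $r_k(\sigma)=0$. We may therefore assume that all these spectral nodes exceed $\sigma$.

A factor whose node exceeds $\sigma$ lies in $[0,e^{-\lambda\sigma^2}]$. If all grid nodes used also exceed $\sigma$, then $0\le r_k(\sigma)\le e^{-T_k\sigma^2}$. This gives (3.6), by (3.5) if $u\ge1$ and trivially if $u=0$.

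Otherwise, let $\ell$ be the highest block having a grid step before time $k$ with node at most $\sigma$. Its grid steps before time $k$ have indices $J+1,\dots,n_\ell$ for some $J\ge0$, and $x=L^\ell\sigma\ge J+1$. Every other grid node used that is at most $\sigma$ comes from a lower block. It thus has the form $jL^{-\ell}$, where $j\le x$ is a multiple of $L$. Together, these nodes give the factors $1-x^2/j^2$, $j\in I$, with $I$ as in Lemma 3.1.

All remaining factors have nodes exceeding $\sigma$. Let $W$ be the sum of their parameters. The cushion $\mathcal C_\ell$ precedes time $k$. Its grid nodes exceed $\sigma$ by the maximality of $\ell$. They are distinct and exceed $n_\ell L^{-\ell}$ by Lemma 3.2(b). Hence the steps of $\mathcal C_\ell$ correspond to distinct remaining factors, and
$$W\ge G_\ell>12L^{2\ell}/(n_\ell+1).$$
Spending half of $W$ on the exponential in (3.1), we obtain
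$$|r_k(\sigma)|\le e^{-W\sigma^2/2}/x\le1.$$
If $\ell\ge u$, this proves (3.6). If $\ell<u$, then (3.5) gives $W\ge T_k-2L^{2\ell}\ge L^{2u}/2$, and (3.6) follows from $e^{-y^2/4}\le1/y$ with $y=L^u\sigma$.

*Removing the horizon.* We have proved (3.3) for $k<k_\Lambda$, with $D=L/\varepsilon$. For every $\Lambda$, the parameter $\lambda_j$ lies in $[0,\eta a_{j+1}^2]$. Let $\Lambda\to\infty$ along a diagonal subsequence on which each parameter converges. Each inequality in (3.3) involves finitely many parameters and passes to the limit. ∎

### 3.3. A strategy for all source conditions

It remains to raise the order of decay in (3.3). We use the classical device of multiplying several filters, which here amounts to interleaving their parameters.

*Completion of the proof of Theorem 1.1.* The implication (d)$\Rightarrow$(c) is trivial, so only (a)$\Rightarrow$(d) remains. For $i\ge1$, the budget
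$$a^{(i)}_j=a_{\max\{0,\,2^i(j-1)\}}$$
satisfies (1.2) with a constant depending on $i$. Apply Proposition 3.3 to it with $\eta=2^{-i}$, and call the parameters $\lambda_j^{(i)}$. Define
$$\lambda_t=\lambda_j^{(i)}\qquad\text{when }t+1=2^{i-1}(2j+1).$$

The first $k$ steps contain $j_i=\lfloor k/2^i+1/2\rfloor$ steps of sequence $i$. The index $\max\{0,2^i(j_i-1)\}$ lies between $k-2^{i+1}$ and $k$. By monotonicity and (1.2),
$$a^{(i)}_{j_i}\le a_k\le K_i\,a^{(i)}_{j_i}$$
with $K_i$ independent of $k$. Summing the first bound in (3.3) gives $T_k\le a_k^2$. Multiplying the second bound over the sequences gives, for every integer $p\ge1$ and some constant $D_p$,
$$|r_k(\sigma)|\le\min\{1,D_p(a_k\sigma)^{-p}\},\qquad\sigma\in S.$$

Replace each zero parameter $\lambda_t$ by $2^{-t}$. This adds at most $2$ to $T_k$ and does not increase $|r_k|$ on $S$. Proposition 2.1(b) gives $N_k\lesssim a_k$, and the choice $p\ge\nu$ gives $E_k(\nu)\lesssim a_k^{-\nu}$. Both matching lower bounds follow from Proposition 2.1(c). ∎

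EXAMPLE 3.4. For $i=1,2,\dots$, let $a_k^2$ stay at $i!$ for $(i+1)!$ steps and then rise to $(i+1)!$.

Suppose first that each rise consists of $i$ equal increments. Let $k+m$ lie in the $i$th rise or the following plateau. If $k$ precedes the $i$th plateau, then $m\ge(i+1)!\ge a_{k+m}$. Otherwise $a_{k+m}^2\le a_k^2+m\,i!\le2ma_k^2$. So (1.2) holds and the budget is attainable. Since $i$ steps multiply it by $\sqrt{i+1}$, the factor $\sqrt m$ in Theorem 2.4 cannot be replaced by $o(\sqrt m)$.

Suppose instead that each rise consists of $\lceil\sqrt i\,\rceil$ steps of equal ratio. Then (1.2) fails for every $\gamma$. This budget is unattainable, although $a_{k+1}/a_k\to1$ and $a_k\le\sqrt{k+1}$.

## 4. Negative relaxation parameters

The sign restriction in Theorem 2.4 is essential. We now find the sharp replacement for $S=(0,1]$.

THEOREM 4.1. *Let $\gamma=0$, and allow all real parameters.*

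(a) *If $k\ge0$, $m\ge1$, $H\ge1$, and $|r_{k+m}|\le H$ on $(0,1]$, then*
$$N_{k+m}\le CH\big(m^{3/4}N_k+m\big).$$

(b) *Let $n\ge1$ and $p\ge m=7n+6$ be integers, and let $k=2p$. There are parameters such that $|r_j|\le1$ on $(0,1]$ for all $j\le k+m$, and*
$$N_k\le p^{1/4},\qquad N_{k+m}\ge\tfrac17m^{3/4}p^{1/4}.$$

*Proof.* (a) Put $N=1+N_k$ and $y_j=\lambda_j/(4N^2)$. All sums and products below are over $j<k$. On $[0,1/(2N)]$ we have $1/2\le r_k\le3/2$. Hence every $y_j<1$, and
$$\prod\Big(1+\frac{y_j^2}{4(1-y_j)}\Big)=\frac{\prod(1-y_j/2)^2}{\prod(1-y_j)}\le\frac92 .$$
Thus $\sum y_j^2/(1-y_j)\le14$. This implies $y_j\ge-15$, and then $\sum y_j^2\le15^2$. Since $|\log(1-y)+y|\le y^2/(1-y)$ for $y<1$, it also gives $|\sum y_j|\le14+\log2\le15$.

Put $R=\min\{1,m^{1/4}/(8N)\}$ and $\mu_j=\lambda_jR^2$. Then $\sum\mu_j^2\le m$ and $|\sum\mu_j|\le\sqrt m$. At most $4m$ of these numbers exceed $1/2$ in modulus, and their moduli sum to at most $2m$. The sum of the others therefore has modulus at most $3m$.

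Let $w$ be the product of the factors $1-\mu_jz^2$ with $j<k$ and $|\mu_j|\le1/2$. Since $|\log(1-\xi)+\xi|\le|\xi|^2$ for $|\xi|\le1/2$, we have $\big|\log|w|\big|\le4m$ on the unit disc. The polynomial $r_{k+m}(Rz)$ has at most $5m$ other factors. As in Theorem 2.4, Lemma 2.3 yields $N_{k+m}\le CHm/R$, which proves (a).

(b) Begin with $p$ repetitions of the pair $1,-1$. All resulting residual polynomials take values in $[0,1]$, and $r_k(\sigma)=(1-\sigma^4)^p$. Hence $1-r_k(\sigma)\le\min\{1,p\sigma^4\}$, so $N_k\le p^{1/4}$.

Put $R=(m/p)^{1/4}\le1$ and $h=R/(n+1)$. Continue with $6(n+1)$ steps with node $R$, followed by the nodes $nh,(n-1)h,\dots,h$.

Let $\sigma\le R$ and $x=\sigma/h$. The factors with node $R$ lie in $[0,1]$, and their product is at most $e^{-6x^2/(n+1)}$. The later factors also lie in $[0,1]$ until a node at most $\sigma$ is reached. From then on Lemma 3.1 applies. Thus $|r_j(\sigma)|\le1$ throughout.

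Let $y=\sigma/R>1$ with $\sigma\le1$. Each new factor has modulus at most $\lambda\sigma^2$, and this number is at least one. So every partial product of the new factors has modulus at most
$$y^{2m}\prod_{j=1}^n\Big(\frac{n+1}{j}\Big)^2\le y^{2m}e^{2(n+1)}\le e^{my^4}=e^{p\sigma^4}.$$
Since $r_k(\sigma)\le e^{-p\sigma^4}$, we again have $|r_j(\sigma)|\le1$.

Finally, $r_{k+m}(h)=0$ gives $N_{k+m}\ge1/h\ge m^{3/4}p^{1/4}/7$. ∎

Taking $p$ much larger than $m$ in (b) shows that the exponent $3/4$ in (a) cannot be lowered.

## 5. Conclusion

For precomputed positive parameters and the spectral sets considered here, inequality (1.2) decides, up to constants, which nondecreasing unbounded worst-case noise histories SIRT can produce with bounded filter factors. Each such history is compatible with an iteration error of optimal order for all Hölder source conditions. Tailoring the parameters to an operator satisfying (1.1) changes the additive term in (1.2), but leaves the factor $\sqrt m$ unchanged.

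Our construction is an existence result in exact arithmetic. It uses large parameters, and we make no claim about rounding errors or practical performance. For parameters of both signs we have found the sharp growth exponent when $\gamma=0$, but have not characterized all attainable histories.
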